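\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\vskip2mm\noindent\textbf{\underline{#1:}}}

\title{The smallest maximum probability of an ultra log-concave distribution with a given mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
By a theorem of Jakimiuk et al. (2024), an ultra log-concave random variable $X$ and a Poisson random variable $Z$ with the same integral mean satisfy
$$\max_n \PP\{X=n\} \geq \max_n \PP\{Z=n\}.$$
Aravinda (2025) showed that this fails for some means between $1$ and $2$. In this note, we prove that it fails for every non-integral mean. For each such mean we find the exact minimum of the left-hand side, and we give a list of at most four laws that contains all minimizers. We deduce the best constant factor that restores the inequality: it is $\sqrt e/2$ in general, and $\frac{3}{19}e^{38/21}$ if $\EE[X]\geq 1$. We also show that at no positive mean does the Poisson law maximize a R\'enyi entropy of finite order $\alpha>1$ among ultra log-concave laws.
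\end{abstract}

\section{Introduction}

Let $X$ take values in $\{0,1,2,\dots\}$ and have probability mass function $p$. One calls $X$ \textit{ultra log-concave} (ULC) if its support is an interval of integers and the sequence $n!\,p(n)$ is log-concave, that is,
$$n\,p(n)^2\geq (n+1)\,p(n-1)\,p(n+1)\qquad\text{for all } n\geq 1.$$
This class contains the Poisson laws and the sums of independent Bernoulli variables, and it plays a part in the study of negative dependence \cite{L,Pem}. In several respects the Poisson law is the most dispersed ULC law with a given mean. For instance, it has the largest Shannon entropy \cite{J}, and it is largest in the convex order, which leads to Poisson-type tail bounds (see \cite{AMM,MM2}).
\vskip2mm
We are concerned with the maximum probability $M(X)=\max_n\PP\{X=n\}$. Throughout, $Z_\mu$ is a Poisson random variable with mean $\mu$. The starting point is a consequence of \cite[Theorem 2]{JMNS}.

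\begin{theorem}[Jakimiuk, Murawski, Nayar and S\l obodianiuk]\label{thm:JMNS}
Let $X$ be ULC, and suppose that $\mu=\EE[X]$ is an integer. Then
\begin{equation}\label{eq:JMNS}
M(X)\geq M(Z_\mu).
\end{equation}
\end{theorem}

Its authors suggested that (\ref{eq:JMNS}) might extend to all $\mu\geq1$. Aravinda \cite{A} disproved this, using a Poisson variable with parameter $\lambda\in[\frac32,2]$ conditioned to be at most $N$, where $N\geq5$. All these examples have their mean in $(1,2)$. They leave open at which means (\ref{eq:JMNS}) fails, by how much it can fail, and which laws take the place of the Poisson law. We answer these questions by computing
$$m(\mu)=\inf\{M(X): X \text{ is ULC and } \EE[X]=\mu\}.$$
For every non-integral $\mu>0$, with $k=\lfloor\mu\rfloor$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:main}
m(\mu)=\min_{\mu<\lambda\leq k+1}\ \max_{L\in\mathbb{Z},\,L>\mu}\ \frac{(L-\mu)\,\lambda^k/k!}{\sum_{n=0}^{L-1}(L-n)\,\lambda^n/n!}\ <\ M(Z_\mu).
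\end{equation}
It also places all minimizers in a list of at most four laws. In particular, the integrality assumption in Theorem \ref{thm:JMNS} cannot be relaxed at a single mean.

Theorem \ref{thm:const} then identifies, for each integer $K\geq1$, the largest constant $c_K$ such that
$$M(X)\geq c_K\,M(Z_\mu)\qquad\text{for all ULC $X$ with mean $\mu\geq K-1$}.$$
One has $c_1=\sqrt e/2\approx0.824$ and $c_2=\frac3{19}e^{38/21}\approx0.964$, and $c_K\to1$ exponentially fast. For $K\geq2$, the only extremal law is that of $Z_K$ conditioned to be at most $2K$.

\begin{remark}
The idea of testing (\ref{eq:JMNS}) on truncated Poisson laws comes from \cite{A}. These laws are ultra log-affine, and so are the extremal laws produced by the localization methods of \cite{MM1,JMNS} when a convex functional is maximized at a fixed mean. Here the convex functional $M$ is minimized, and a minimizer need not be ultra log-affine. Both possibilities occur in Theorem \ref{thm:main}.
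\begin{enumerate}
\item \textbf{Mean $3/2$.} The minimizer is $Z_\lambda$ conditioned to be at most $3$, where $\lambda^3+\lambda^2-2\lambda=6$. Numerically, $m(3/2)\approx0.3298$, while $M(Z_{3/2})\approx0.3347$.
\item \textbf{Mean $2/3$.} The minimizer has masses $\frac49,\frac49,\frac19$ at $0,1,2$. This is a truncated Poisson law whose last weight has been halved.
\end{enumerate}
\end{remark}

The problem also has an entropic form. The R\'enyi entropy of order $\alpha$ is $H_\alpha(X)=\frac1{1-\alpha}\log\sum_np(n)^\alpha$, and its limiting cases are the Shannon entropy $H_1$ and $H_\infty=-\log M$. For $0<\alpha\leq1$, every ULC variable $X$ with mean $\mu$ satisfies $H_\alpha(X)\leq H_\alpha(Z_\mu)$ (see \cite{J} and \cite[Theorem 2.11]{MM2}). As recorded in \cite{A}, Marsiglietti and Melbourne observed that this is false in general for $\alpha>1$. Theorem \ref{thm:renyi} shows that for $1<\alpha<\infty$ it is false at every positive mean, including the integers.

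\section{The minimizers: truncated Poisson distributions}

We first describe the laws that appear in the result. For $\lambda>0$, put
$$q_\lambda(n)=\frac{\lambda^n}{n!},\qquad S_N(\lambda)=\sum_{n=0}^Nq_\lambda(n),\qquad T_L(\lambda)=\sum_{n=0}^{L-1}(L-n)\,q_\lambda(n).$$
Let $X_{N,\lambda}$ have mass function $q_\lambda(n)/S_N(\lambda)$ on $\{0,\dots,N\}$, and denote its mean by $\mu_N(\lambda)$. Its last mass $B_N(\lambda)=q_\lambda(N)/S_N(\lambda)$ is Erlang's loss function, and the following identities, valid for $N\geq1$, are classical:
\begin{align}
\frac1{B_N(\lambda)}&=1+\frac{N}{\lambda\,B_{N-1}(\lambda)},\qquad B_0(\lambda)=1,\label{eq:rec}\\
\mu_N(\lambda)&=\lambda\,(1-B_N(\lambda)),\label{eq:mean}\\
\lambda\,\mu_N'(\lambda)=\Var(X_{N,\lambda})&=\mu_N(\lambda)-(\lambda-\mu_N(\lambda))(N-\mu_N(\lambda))<\mu_N(\lambda).\label{eq:var}
\end{align}
They follow from $nq_\lambda(n)=\lambda q_\lambda(n-1)$; for (\ref{eq:var}), this relation shows that the second factorial moment equals $\lambda(\mu_N(\lambda)-NB_N(\lambda))$. By (\ref{eq:rec}), $B_N(\lambda)$ increases with $\lambda$. The mean $\mu_N(\lambda)$ increases strictly from $0$ to $N$ as a function of $\lambda$, and it increases strictly to $\lambda$ as a function of $N$. Hence, given $\mu>0$, for each integer $N>\mu$ there is a unique $\lambda_N$ with
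$$\mu_N(\lambda_N)=\mu,$$
and $\lambda_N$ decreases strictly to $\mu$ as $N\to\infty$.

Next we interpolate between the laws of the $X_{N,\lambda_N}$. For $\lambda>\mu$, let $L$ be the least integer with $\mu_L(\lambda)\geq\mu$. Let $Y_{\mu,\lambda}$ have masses at $0,\dots,L$ proportional to
$$q_\lambda(0),\ \dots,\ q_\lambda(L-1),\ t\,q_\lambda(L),$$
where $t\in(0,1]$ is the unique number for which the mean is $\mu$. This variable is ULC because $t\leq1$, and $Y_{\mu,\lambda_N}$ has the law of $X_{N,\lambda_N}$.

\begin{theorem}\label{thm:main}
Let $\mu=k+\theta$, where $k\geq0$ is an integer and $0<\theta<1$. Then (\ref{eq:main}) holds, and the infimum defining $m(\mu)$ is attained. If $k=0$, the only minimizing law is that of $Y_{\mu,1}$. If $k\geq1$, every minimizer has the law of $Y_{\mu,k+1}$, or the law of some $X_{N,\lambda_N}$ with $\lambda_N<k+1$, $N\geq2k+1$ and
\begin{equation}\label{eq:window}
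\mu+\frac\mu\theta-3\leq N<\mu+\frac\mu\theta.
\end{equation}
\end{theorem}

\begin{proof}
For $\lambda>\mu$ and integers $L\geq k+1$, define
$$\Phi(\lambda)=\PP\{Y_{\mu,\lambda}=k\},\qquad \Phi_L(\lambda)=\frac{(L-\mu)\,q_\lambda(k)}{T_L(\lambda)}.$$
The intervals $I_{k+1}=[\lambda_{k+1},\infty)$ and $I_L=[\lambda_L,\lambda_{L-1}]$, $L\geq k+2$, cover $(\mu,\infty)$. If $\lambda\in I_L$, then $Y=Y_{\mu,\lambda}$ is at most $L$, and its mass function has the form $c\,q_\lambda$ on $\{0,\dots,L-1\}$. Thus $L-\mu=\EE[L-Y]=c\,T_L(\lambda)$, which means that $\Phi=\Phi_L$ on $I_L$. In particular, $\Phi$ is continuous. Also, for $\lambda\in I_L$,
\begin{equation}\label{eq:der}
\lambda\,\frac{d}{d\lambda}\log\Phi_L(\lambda)=k-\frac{\EE[Y(L-Y)]}{L-\mu}=\frac{\Var(Y)}{L-\mu}-\theta.
\end{equation}
For $L\geq2$, the polynomial $T_L$ has at least two terms, all with positive coefficients. Therefore $\log\Phi_L$ is a strictly concave function of $\log\lambda$ for such $L$.

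The first fact compares an arbitrary ULC law with this family. Its part (i) is a variant of the capacity bounds of Gurvits \cite{G} and of Br\"and\'en, Leake and Pak \cite[Lemma 5.7]{BLP}.

\step{Fact I} One has $\Phi=\max_{L\geq k+1}\Phi_L$. Moreover, let $X$ be ULC with mean $\mu$ and mass function $p$, and set $\lambda=(k+1)\,p(k+1)/p(k)$.
\begin{itemize}
\item[(i)] If $\lambda\leq\mu$, then $p(k)\geq M(Z_\mu)$.
\item[(ii)] If $\lambda>\mu$, then $p(k)\geq\Phi(\lambda)$, with equality only if $X$ has the law of $Y_{\mu,\lambda}$.
\end{itemize}

\begin{proof}
The support of $X$ is an interval with points on both sides of $\mu$, so $p(k)$ and $p(k+1)$ are positive. The log-concave sequence $n!\,p(n)$ lies below the geometric sequence that agrees with it at $k$ and $k+1$. In other words,
\begin{equation}\label{eq:env}
p(n)\leq c\,q_\lambda(n)\quad\text{for all } n,\qquad\text{where } c=p(k)/q_\lambda(k).
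\end{equation}
Jensen's inequality gives $(\mu/\lambda)^\mu\leq\EE[(\mu/\lambda)^X]\leq c\,e^\mu$. Consequently,
$$p(k)\geq\Big(\frac\mu\lambda\Big)^\theta\,\frac{e^{-\mu}\mu^k}{k!}=\Big(\frac\mu\lambda\Big)^\theta M(Z_\mu),$$
which proves (i).

Now let $\lambda>\mu$. For every $L\geq k+1$, (\ref{eq:env}) yields
\begin{equation}\label{eq:hinge}
L-\mu\leq\EE[\max(L-X,0)]\leq c\,T_L(\lambda),
\end{equation}
that is, $p(k)\geq\Phi_L(\lambda)$. Choosing $L$ with $\lambda\in I_L$ gives $p(k)\geq\Phi(\lambda)$. Equality forces $p(n)=0$ for $n>L$ and $p(n)=(L-\mu)\,q_\lambda(n)/T_L(\lambda)$ for $n<L$. These conditions determine the law of $X$ to be that of $Y_{\mu,\lambda}$, and (ii) follows.

Finally, for any $\lambda>\mu$, the mass function of $Y_{\mu,\lambda}$ satisfies (\ref{eq:env}) by construction. Applying (\ref{eq:hinge}) to it gives $\Phi(\lambda)\geq\Phi_L(\lambda)$ for all $L\geq k+1$.
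\end{proof}

Let $N^*$ be the largest integer smaller than $\mu+\mu/\theta$. Since $\mu\geq\theta$, we have $N^*\geq k+1$.

\step{Fact II} The function $\lambda\Phi(\lambda)$ is strictly increasing on $(\mu,\infty)$. The function $\Phi$ is strictly decreasing on $(\mu,\lambda_{N^*}]$, and it tends to $M(Z_\mu)$ as $\lambda\downarrow\mu$.

\begin{proof}
The right-hand side of (\ref{eq:der}) exceeds $-1$, which gives the first assertion. If $L>N^*$, then $\theta(L-\mu)\geq\mu>\Var(X_{L,\lambda_L})$ by (\ref{eq:var}). So (\ref{eq:der}) is negative at the left endpoint of $I_L$ and, by concavity, on all of $I_L$. These intervals cover $(\mu,\lambda_{N^*}]$. The limit can now be computed along the sequence $\lambda_N$, where $\Phi(\lambda_N)=q_{\lambda_N}(k)/S_N(\lambda_N)\to e^{-\mu}\mu^k/k!$.
\end{proof}

By Fact II, $\Phi$ attains a minimum $m_0$ on $(\mu,k+1]$, and $m_0<M(Z_\mu)$. For $\lambda$ in this interval, $q_\lambda$ is largest at $k$, so that $M(Y_{\mu,\lambda})=\Phi(\lambda)$. Hence the value $m_0$ is attained by a ULC law with mean $\mu$. Conversely, take $X$ and $\lambda$ as in Fact I.
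\begin{itemize}
\item If $\lambda\leq\mu$, then $M(X)\geq M(Z_\mu)>m_0$.
\item If $\mu<\lambda\leq k+1$, then $M(X)\geq p(k)\geq\Phi(\lambda)\geq m_0$.
\item If $\lambda>k+1$, then $M(X)\geq p(k+1)\geq\frac{\lambda}{k+1}\,\Phi(\lambda)>\Phi(k+1)\geq m_0$.
\end{itemize}
This proves (\ref{eq:main}). It also shows that the minimizing laws are exactly those of the $Y_{\mu,\lambda}$ for which $\lambda$ minimizes $\Phi$ on $(\mu,k+1]$.

Suppose that $k=0$. For $L\geq2$, the function $\Phi_L=(L-\mu)/T_L$ is strictly decreasing. For $\lambda\in I_1$, the law of $Y_{\mu,\lambda}$ is Bernoulli with mean $\mu$ and does not depend on $\lambda$. So the only minimizing law is that of $Y_{\mu,1}$.

Suppose that $k\geq1$ and that the minimum is attained at some $\lambda<k+1$. Strict concavity excludes the interior of each $I_L$, so $\lambda=\lambda_N$ for some $N\geq k+1$. By Fact II we have $N\leq N^*$, which is the upper bound in (\ref{eq:window}). Write $u=N-\mu$. The left derivative of $\Phi$ at $\lambda_N$ is nonpositive, so (\ref{eq:der}) with $L=N+1$ and (\ref{eq:var}) give
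\begin{equation}\label{eq:opt}
\mu-(\lambda-\mu)\,u\leq\theta\,(u+1),\qquad\text{or equivalently}\qquad(\lambda-k)\,u\geq k.
\end{equation}
As $\lambda-k<1$, we get $u>k$, and therefore $N\geq2k+1$. The lower bound in (\ref{eq:window}) is the inequality
\begin{equation}\label{eq:level}
\theta\,(u+3)\geq\mu,
\end{equation}
which we derive from (\ref{eq:opt}) in the next subsection.
\end{proof}

\subsection{A Bound on the Truncation Level}

We need two estimates of the last mass. The first will also be used in Section \ref{sec:const}. Set $b_K=B_{2K}(K)$.

\step{Fact III} For all integers $K\geq2$, we have $b_{K+1}\leq\frac e4\,b_K$ and $K^2b_K\leq\frac12$.

\begin{proof}
Using $j!=\int_0^\infty t^je^{-t}\,dt$ and then substituting $t=K+v$, we find
$$\frac1{b_K}=\sum_{j=0}^{2K}\binom{2K}{j}\frac{j!}{K^j}=\int_0^\infty e^{-t}\Big(1+\frac tK\Big)^{2K}dt=\Big(\frac4e\Big)^K\int_{-K}^\infty e^{-v}\Big(1+\frac v{2K}\Big)^{2K}dv.$$
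The last integral increases with $K$, because $(1+v/x)^x$ is nondecreasing in $x$ for $x>\max(0,-v)$. This is the first inequality.

From (\ref{eq:rec}) one computes $1/b_2=21/2$, $1/b_3>19$, $1/b_4>32$ and $1/b_5>54$. This gives the second inequality for $K\leq5$. It follows for larger $K$ by induction, since $(1+1/K)^2\,e/4\leq9e/25<1$ when $K\geq5$.
\end{proof}

\step{Fact IV} Let $K\geq2$ and $N\geq2K-1$ be integers, with $(K,N)$ different from $(2,3)$ and $(3,5)$. Then $1/B_N(K)\geq\binom{N-K+3}{2}$.

\begin{proof}
If $N=2K-1$, then $K\geq4$, and (\ref{eq:rec}) and Fact III give
$$\frac1{B_{2K-1}(K)}=\frac12\Big(\frac1{b_K}-1\Big)\geq K^2-\frac12\geq\binom{K+2}2.$$
If $N=2K$, we use $1/b_2>10$ for $K=2$, and $1/b_K\geq2K^2\geq\binom{K+3}2$ for $K\geq3$. Each further increase of $N$ by one at least doubles $1/B_N(K)$, by (\ref{eq:rec}), and at most doubles the binomial coefficient.
\end{proof}

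\begin{proof}[Proof of (\ref{eq:level})]
Put $K=k+1$ and $B=B_N(\lambda)$. Recall that $\lambda<K$, $N\geq2K-1$ and $u<N-K+1$. If Fact IV applies, then
$$\frac1B\geq\frac1{B_N(K)}\geq\frac{(u+1)(u+2)}2.$$
By (\ref{eq:mean}), it follows that $\frac{\lambda-\mu}{\mu}=\frac{B}{1-B}\leq\frac{2}{u(u+3)}$. Inserting this in (\ref{eq:opt}), we obtain
$$\theta\,(u+1)\geq\mu\Big(1-\frac2{u+3}\Big)=\mu\,\frac{u+1}{u+3},$$
which is (\ref{eq:level}).

In the two remaining cases, $k\in\{1,2\}$ and $N=2k+1$. Then $u=k+1-\theta$, so (\ref{eq:opt}) implies $\lambda>k+\frac k{k+1}$. Inequality (\ref{eq:level}) now reads $\theta(k+3-\theta)\geq k$, and its left-hand side increases with $\theta\in(0,1)$.
\begin{itemize}
\item If $k=1$, then $1/B_3(\frac32)=\frac{67}9>7$ gives $\mu>\mu_3(\frac32)>\frac97$. Hence $\theta(4-\theta)>\frac27\cdot\frac{26}7>1$.
\item If $k=2$, then $1/B_5(\frac83)=\frac{49621}{4096}>12$ gives $\mu>\mu_5(\frac83)>\frac{22}9$. Hence $\theta(5-\theta)>\frac49\cdot\frac{41}9>2$.
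\end{itemize}
This proves (\ref{eq:level}), and with it Theorem \ref{thm:main}.
\end{proof}

\section{The best constants: truncation at twice the parameter}\label{sec:const}

We now let the mean vary and look for the worst violation of (\ref{eq:JMNS}). Define $c_1=\sqrt e/2$ and
$$c_K=\frac{e^{K(1-b_K)}}{(1-b_K)^{K-1}\,S_{2K}(K)}\qquad\text{for } K\geq2.$$
Since $b_2=\frac2{21}$ and $S_4(2)=7$, we have $c_2=\frac3{19}e^{38/21}$.

\begin{theorem}\label{thm:const}
Let $K\geq1$ be an integer, and let $X$ be ULC with mean $\mu\geq K-1$. Then
$$M(X)\geq c_K\,M(Z_\mu).$$
For $K=1$, equality holds if and only if $X$ is Bernoulli with mean $\frac12$. For $K\geq2$, it holds if and only if $X$ has the law of $X_{2K,K}$. Moreover, $c_1<c_2<\dots<1$, and
$$1-c_K\sim\frac{(e/4)^K}{\sqrt\pi\,K^{3/2}}\qquad\text{as } K\to\infty.$$
\end{theorem}

\begin{proof}
Write $R(X)=M(X)/M(Z_{\EE[X]})$.

\step{Claim I} Among ULC laws with mean in $(K-1,K)$, the minimum of $R$ is $c_K$, and it is attained only by the law named in the theorem.

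\begin{proof}
Let $K=1$. Taking $L=1$ and $L=2$ in (\ref{eq:main}), we get
$$R(X)\geq\max\Big\{e^\mu(1-\mu),\ \frac{e^\mu(2-\mu)}3\Big\}.$$
On $(0,1)$, the first expression is strictly decreasing and the second is strictly increasing. Both equal $\sqrt e/2$ at $\mu=\frac12$. At this mean the only minimizer is $Y_{1/2,1}$, which is Bernoulli and has $R=\sqrt e/2$.

Let $K\geq2$ and $k=K-1$. It is enough to consider the minimizers listed in Theorem \ref{thm:main}. Take first a variable $X_{N,\lambda}$ with mean in $(k,K)$ and $\lambda<K$. For $\lambda\leq x\leq K$ we have $k<\mu_N(x)<x\leq K$. So $k$ is a mode both of $X_{N,x}$ and of $Z_{\mu_N(x)}$, and
\begin{equation}\label{eq:ratio}
R(X_{N,x})=\frac{x^k\,e^{\mu_N(x)}}{\mu_N(x)^k\,S_N(x)}.
\end{equation}
By (\ref{eq:var}),
$$x\,\frac d{dx}\log R(X_{N,x})=-(\mu_N(x)-k)\Big(1-\frac{\Var(X_{N,x})}{\mu_N(x)}\Big)<0.$$
Thus $R(X_{N,\lambda})>R(X_{N,K})$, and $X_{N,K}$ has the law of $Y_{\mu',K}$ with $\mu'=\mu_N(K)\in(k,K)$.

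The problem is therefore to minimize $r(\mu)=R(Y_{\mu,K})$ over $\mu=k+\theta\in(k,K)$. When $\mu_{L-1}(K)\leq\mu\leq\mu_L(K)$, the identity $\Phi(K)=\Phi_L(K)$ gives
$$r(\mu)=\frac{K^k}{T_L(K)}\cdot\frac{(L-\mu)\,e^\mu}{\mu^k},\qquad\frac{r'(\mu)}{r(\mu)}=\frac{\theta\,(L-\mu-1)-k}{\mu\,(L-\mu)},$$
with one-sided derivatives at the endpoints. In particular, $r$ is continuous. By Fact III, the point $\mu_{2K}(K)=K-Kb_K$ lies in $[K-\frac1{2K},K)$. To its left we have $L\leq2K$, so
$$\theta\,(L-\mu-1)-k\leq\theta\,(k+1-\theta)-k=-(1-\theta)(k-\theta)<0.$$
To its right we have $L\geq2K+1$ and $\theta\geq1-\frac1{2K}$, so
$$\theta\,(L-\mu-1)-k>\theta K-k\geq\tfrac12.$$
Hence $r$ has its unique minimum at $\mu_{2K}(K)$. The corresponding law is that of $X_{2K,K}$, and $R(X_{2K,K})=c_K$ by (\ref{eq:ratio}).
\end{proof}

\step{Claim II} We have $c_1<c_2<\dots<1$, and the stated asymptotic formula holds.

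\begin{proof}
The inequality $c_1<c_2$ is seen from the explicit values. For $K\geq2$, let
$$a_j=\prod_{i=1}^j\frac K{2K+i},\qquad\rho_K=\sum_{j\geq1}a_j,\qquad\sigma_K=\sum_{j\geq1}j\,a_j,$$
with $a_0=1$. Summing $(2K+j)\,a_j=Ka_{j-1}$ over $j\geq1$ gives $\sigma_K=K(1-\rho_K)$. As $K$ grows, each $a_j$ increases to $2^{-j}$. So $\rho_K$ increases to $1$, $\sigma_K$ increases to $2$, and
$$\sigma_K\geq\sigma_2>\frac25+\frac4{15}+\frac4{35}+\frac4{105}>\frac45.$$
Since $e^K/S_{2K}(K)=1+b_K\rho_K$, the number $\gamma_K=-\log c_K$ equals
$$\gamma_K=Kb_K+(K-1)\log(1-b_K)-\log(1+b_K\rho_K).$$
For $0<x<1$ one has
$$-x-\frac{x^2}{2(1-x)}\leq\log(1-x)\leq-x-\frac{x^2}2,\qquad x-\frac{x^2}2\leq\log(1+x)\leq x.$$
Together with $\rho_K<1\leq K-1$ and $b_K\leq1/K$, these bounds yield
\begin{equation}\label{eq:gamma}
b_K(1-\rho_K)\Big(1-\frac{K^2b_K}{2\sigma_K}\Big)=b_K(1-\rho_K)-\frac{Kb_K^2}2\leq\gamma_K\leq b_K(1-\rho_K).
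\end{equation}
By Fact III, $1-K^2b_K/(2\sigma_K)>\frac{11}{16}>\frac e4$. Hence $\gamma_K>0$, and a second use of Fact III gives
$$\gamma_K>\frac e4\,b_K(1-\rho_K)\geq b_{K+1}(1-\rho_{K+1})\geq\gamma_{K+1}.$$
Finally, Stirling's formula shows that
$$b_K=(1+b_K\rho_K)\,\PP\{Z_K=2K\}\sim\frac{(e/4)^K}{\sqrt{4\pi K}},$$
and then (\ref{eq:gamma}) gives $1-c_K\sim\gamma_K\sim2b_K/K$.
\end{proof}

Now let $X$ be as in the theorem. If $\mu$ is an integer, then $R(X)\geq1>c_K$ by Theorem \ref{thm:JMNS}. Otherwise $\mu\in(J-1,J)$ for an integer $J\geq K$, and the two claims give $R(X)\geq c_J\geq c_K$. Equality holds exactly when $J=K$ and $X$ has the law from Claim I.
\end{proof}

\section{The entropic version: R\'enyi entropies}

Truncation far in the tail also settles the comparison for finite orders $\alpha>1$. The reason is that the increase of the parameter needed to preserve the mean is of larger order than the mass removed.

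\begin{theorem}\label{thm:renyi}
Let $\mu>0$ and $1<\alpha<\infty$. Then $H_\alpha(X_{N,\lambda_N})>H_\alpha(Z_\mu)$ for all sufficiently large $N$. Consequently, for $\mu>0$ and $0<\alpha\leq\infty$, the variable $Z_\mu$ maximizes $H_\alpha$ among ULC variables with mean $\mu$ if and only if either $\alpha\leq1$, or $\alpha=\infty$ and $\mu$ is an integer.
\end{theorem}

\begin{proof}
Let $1<\alpha<\infty$. Write $z_\lambda(n)=\PP\{Z_\lambda=n\}$ and $\psi(\lambda)=\sum_{n\geq0}z_\lambda(n)^\alpha$. The monotonicity of $\psi$ is known (cf. \cite{FMMR}); we check that its derivative is strictly negative. The differentiated series converges locally uniformly, and $x^\alpha$ is strictly convex, so
$$\psi'(\lambda)=\sum_{n\geq0}\alpha\,z_\lambda(n)^{\alpha-1}\big(z_\lambda(n-1)-z_\lambda(n)\big)<\sum_{n\geq0}\big(z_\lambda(n-1)^\alpha-z_\lambda(n)^\alpha\big)=0.$$
Put $\delta_N=\lambda_N-\mu$. Then $\delta_N\downarrow0$, and $\delta_N=\lambda_NB_N(\lambda_N)$ by (\ref{eq:mean}). As in \cite{A}, we bound the tail of the exponential series by a geometric series. For large $N$, this gives
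$$\frac{e^{\lambda_N}}{S_N(\lambda_N)}\leq1+B_N(\lambda_N)\sum_{j\geq1}\Big(\frac{\lambda_N}{N+1}\Big)^j=1+\frac{\delta_N}{N+1-\lambda_N}=1+o(\delta_N).$$
Therefore
$$\sum_n\PP\{X_{N,\lambda_N}=n\}^\alpha\leq\Big(\frac{e^{\lambda_N}}{S_N(\lambda_N)}\Big)^\alpha\psi(\mu+\delta_N)\leq\psi(\mu)+\psi'(\mu)\,\delta_N+o(\delta_N).$$
The right-hand side is smaller than $\psi(\mu)$ for large $N$, which proves the first assertion.

For the second assertion, the case $\alpha\leq1$ is the result of \cite{J,MM2} recalled in the introduction. The case $\alpha=\infty$ follows from Theorems \ref{thm:JMNS} and \ref{thm:main}.
\end{proof}

\end{document}
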